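# Integrable Systems Approach to the Finite-Buffer Anick–Mitra–Sondhi Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ identical **on**/**off** sources feeding a buffer of size $B$, drained at a non-integer rate $c$ between the mean and peak input rates. We show that $B$ is the time variable of the Volterra lattice. The loss rate, divided by the spare capacity, equals that of a system with no buffer whose birth and death rates have followed the lattice for time $B$. We also give the loss rate in closed form and show that it is completely monotone in $B$. These results hold for every finite birth-death environment whose drifts are non-zero, change sign once and have negative mean.

For many sources we solve the two-boundary corner layer problem, using Bessel functions and a weighted Hilbert matrix. The solution approximates the ratio of buffered to unbuffered loss with an absolute error bound that is uniform in $B$, and its loss rate obeys a system of sinh-Gordon type. If the traffic becomes heavy slowly enough for the error bound to vanish, the ratio tends to $-3t\psi'(t)$, where $\psi$ is a Painlevé III function and $t$ is proportional to $\sqrt B$.

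## 1 Introduction

A fluid queue is a buffer whose content changes continuously, at a rate set by a random environment. The standard example is that of Anick, Mitra and Sondhi [1]. Each of $N$ independent sources switches **on** at rate $\lambda$ and **off** at rate $1$, and emits fluid at unit rate while **on**. The buffer is drained at rate $c=\gamma N$.

For an infinite buffer, the stationary equations carry a "half boundary condition", imposed at the empty buffer and only for the states $k>c$. They were solved exactly in [1]. The limit $N\to\infty$ was examined by Weiss [23] and Morrison [16], and a heavy traffic diffusion model by Knessl and Morrison [10] and Knessl and Keller [9]. Dominici and Knessl [6], [7] obtained the asymptotics of the joint distribution. Their ray expansion is fixed by a corner layer, in which the content is $O(1/N)$ and $k-c=O(1)$. There the solution is a series of Bessel functions that depends on the fractional part of $c$.

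A buffer of finite size $B$ adds a second half boundary condition, at the full buffer and for $k<c$. The quantity of main interest is then the rate $\ell(B)$ at which fluid is lost. Tucker [22] and Mitra [15] reduced this problem to a linear system for the spectral coefficients, to be solved for each $B$. Other computational methods appear in [5] and [19], and logarithmic asymptotics for small buffers in [12] and [23].

We ask whether the dependence on $B$ is governed by a differential equation of recognizable type, and what becomes of the corner layer of [6] when the second boundary lies inside it. The answer is an integrable system at each of three levels. For finite $N$ it is the Volterra lattice. In the corner layer it is a system of sinh-Gordon type, which couples the fractional parts $\alpha$ and $1-\alpha$. In the heavy traffic limit of that layer it is Painlevé III. To our knowledge these connections, and the resulting formulas for $\ell(B)$, are new.

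Several of our tools have been used elsewhere. The Volterra lattice was solved by Kac and van Moerbeke [8] and Moser [17], and we integrate it by the factorization method of Symes [20]. For a randomly accelerated particle, Burkhardt [2], building on Marshall and Watson [13], found a half-range identity for Airy functions with a Cauchy kernel (see [4, eq. (34)]). In [3] he reduced the two-wall eigenvalue problem to an integral equation, which he solved numerically. Our identity (24) is a lattice counterpart of his. The algebra in Section 6 is a two-component version of that of Tracy and Widom [21]. The Painlevé function is one of those of McCoy, Tracy and Wu [14], and it also occurs in the theory of planar polymers [25].

Section 2 formulates the problem. Sections 3 and 4 treat finite $N$. In Section 5 we solve the corner layer problem and bound its error. Sections 6 and 7 give the sinh-Gordon system and the heavy traffic limit, and Section 8 collects the formulas.

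## 2 Problem statement

Let $Z(t)$ be an irreducible birth-death process on $\{0,\dots,N\}$, with rates $\lambda_k,\mu_k$ ($\lambda_N=\mu_0=0$) and stationary law $\pi_k$. While $Z=k$, the content $X\in[0,B]$ changes at rate $v_k$, unless this would take it out of $[0,B]$. We assume that, for some $1\le m\le N$,

$$v_k<0\ \ (k<m),\qquad v_k>0\ \ (k\ge m),\qquad \bar v=\sum_k\pi_kv_k<0, \tag{1}$$

and we put $n=N+1-m$. By the *$N$-source model* we mean the case

$$\lambda_k=\lambda(N-k),\quad \mu_k=k,\quad v_k=k-c,\quad c=\gamma N\notin\mathbb Z,\quad \frac{\lambda}{1+\lambda}<\gamma<1. \tag{2}$$

For $0<x<B$, the stationary probabilities $F_k(x)=\Pr[X\le x,\ Z=k]$ satisfy [15], [22]

$$v_kF_k'=\lambda_{k-1}F_{k-1}+\mu_{k+1}F_{k+1}-(\lambda_k+\mu_k)F_k,$$

with $F_k(0)=0$ for $k\ge m$ and $F_k(B-)=\pi_k$ for $k<m$.

Set $h_k(x)=1-F_k(B-x)/\pi_k$, extended by continuity to $[0,B]$. For $x<B$ this is $\Pr[X\ge B-x\mid Z=k]$. Detailed balance gives

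$$h'=Mh,\qquad (Mh)_k=\frac{\lambda_k}{v_k}(h_k-h_{k+1})+\frac{\mu_k}{v_k}(h_k-h_{k-1}), \tag{3}$$

$$h_k(0)=0\ \ (k<m),\qquad h_k(B)=1\ \ (k\ge m). \tag{4}$$

Fluid is lost when the buffer is full, so the loss rate is

$$\ell(B)=\sum_k\pi_kv_kh_k(0). \tag{5}$$

If $h$ solves (3)–(4), then $h_{Z(t)}\big(x+\int_0^tv_{Z(s)}ds\big)$ is a bounded martingale until its argument leaves $[0,B]$. This happens almost surely, since $\bar v<0$. Hence the solution is unique, and

$$h_k(x)=\Pr\Big[x+\int_0^tv_{Z(s)}\,ds\ \text{ first leaves }[0,B]\text{ through }B\ \Big|\ Z(0)=k\Big]. \tag{6}$$

## 3 The Volterra lattice

For $s\ge0$ consider

$$\dot a_k=a_k(d_k-d_{k+1}),\qquad \dot d_k=d_k(a_{k-1}-a_k),\qquad a_k(0)=\frac{\lambda_k}{v_k},\quad d_k(0)=\frac{\mu_k}{v_k}, \tag{7}$$

with $a_N=d_0=0$. If the variables $a_0,d_1,a_1,\dots,d_N$ are renamed $x_1,\dots,x_{2N}$, this is the Volterra lattice $\dot x_j=x_j(x_{j-1}-x_{j+1})$.

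Each variable keeps its sign, so $x_j<0$ exactly when $j<2m$. Telescoping gives

$$\frac{d}{ds}\sum_j|x_j|=2x_{2m-1}x_{2m}<0.$$

The solution therefore exists for all $s\ge0$.

Define bidiagonal matrices by $(Uf)_k=a_k(f_k-f_{k+1})$ and $(Df)_k=d_k(f_k-f_{k-1})$. Let $M(s)=U+D$, so that $M(0)=M$. The commutator $[D,U]$ is tridiagonal. Its $(k,k+1)$ entry is $-a_k(d_k-d_{k+1})$ and its $(k,k-1)$ entry is $-d_k(a_{k-1}-a_k)$. By (7) these agree with the entries of $\dot M(s)$. Both matrices annihilate the constant vector $\mathbf 1$, so the diagonals agree too:

$$\dot M(s)=[D,U]=[D,M(s)]=[M(s),U]. \tag{8}$$

Let $\dot T_-=DT_-$ and $\dot T_+=-UT_+$, with $T_\pm(0)=I$. Then $T_-$ is lower triangular, $T_+$ is upper triangular, and $T_\pm\mathbf 1=\mathbf 1$. From (8) we have $M(s)=T_\pm MT_\pm^{-1}$ for both signs. The derivative of $T_+^{-1}T_-$ is thus $T_+^{-1}M(s)T_-=MT_+^{-1}T_-$, and so

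$$e^{sM}=T_+(s)^{-1}T_-(s). \tag{9}$$

Each factor respects one of the two half boundary conditions. Let $\mathbf 1_+$ and $\mathbf 1_-$ be the indicators of $k\ge m$ and $k<m$, and set

$$h(x)=e^{xM}T_-(B)^{-1}\mathbf 1_+.$$

By triangularity, $h(0)$ vanishes for $k<m$. By (9),

$$h(B)=T_+(B)^{-1}\mathbf 1_+=\mathbf 1-T_+(B)^{-1}\mathbf 1_-,$$

which equals $1$ for $k\ge m$. So $h$ is the solution of (3)–(4).

Now introduce the row vector $w(s)=w(0)T_-(s)^{-1}$, where $w_k(0)=\pi_kv_k$. Since $w(0)M=0$, we have

$$w(s)M(s)=0,\qquad w(s)\mathbf 1=\bar v,\qquad \ell(B)=w(B)\mathbf 1_+.$$

The first relation is equivalent to $w_ka_k=w_{k+1}d_{k+1}$. Then $\dot w=-wD$ becomes $\dot w_k=(a_k-d_k)w_k$. In particular, $w_k(s)/v_k$ is a positive invariant measure for the birth-death process with rates $v_ka_k(s)$ and $v_kd_k(s)$, and this process again satisfies (1).

Finally, $\ell(B)/\bar v=w(B)\mathbf 1_+/w(B)\mathbf 1$ depends on $M(B)$ alone. As (7) is autonomous, we have proved the following.

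**Result 1.** *Assume (1), and let $a_k,d_k$ solve the Volterra lattice (7). Then, for all $B\ge0$,*

$$\ell(B)=\sum_{k\ge m}\pi_kv_k\exp\int_0^B\big[a_k(s)-d_k(s)\big]\,ds. \tag{10}$$

*For $0\le s\le B$, the model with drifts $v_k$, birth rates $v_ka_k(s)$, death rates $v_kd_k(s)$ and buffer size $B-s$ has a value of $\ell/|\bar v|$ that does not depend on $s$. At $s=B$ this model has no buffer.*

## 4 The loss rate in closed form

### 4.1 The eigenvalues

Let $\langle f,g\rangle=\sum_k\pi_kv_kf_kg_k$. Summation by parts gives

$$\langle f,Mg\rangle=\sum_{k<N}\pi_k\lambda_k(f_{k+1}-f_k)(g_{k+1}-g_k).$$

Hence a non-constant eigenvector $y$ of $M$ has a real eigenvalue $\theta$, and $\theta\langle y,y\rangle>0$ when $y$ is taken real. The eigenvector $\mathbf 1$ has eigenvalue $0$, and $\langle\mathbf 1,\mathbf 1\rangle=\bar v<0$.

A Jordan block would force $\langle y,y\rangle=0$, and each eigenspace is one-dimensional by the three-term recurrence. So the spectrum $\Sigma$ consists of $N+1$ distinct points, with mutually orthogonal eigenvectors. By the law of inertia, $n$ of them are positive and $m$ are non-positive.

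Normalize the eigenvectors by $y_0(\theta)=1$. Running the recurrence from $k=0$ shows that $y_k(\theta)$ is a polynomial in $\theta$ of degree exactly $k$. Running it from $k=N$ shows that, on $\Sigma$, the ratio $y_k(\theta)/y_N(\theta)$ is a polynomial of degree exactly $N-k$. All these polynomials equal $1$ at $\theta=0$.

For the $N$-source model the spectral data are known [1]. Let $\omega_+>0>\omega_-$ be the roots of $\omega^2-(\lambda-1+\theta)\omega-\lambda=0$. Then $\Sigma$ is the set of real $\theta$ such that

$$(N-j)\,\omega_++j\,\omega_-=\lambda N+c\,\theta\quad\text{for some }j\in\{0,\dots,N\}. \tag{11}$$

For such $\theta$ one has $\sum_k\binom Nk\lambda^ky_kz^k=(1+\omega_+z)^{N-j}(1+\omega_-z)^j$, so that

$$y_N(\theta)=\lambda^{-N}\omega_+^{N-j}\omega_-^{\,j}. \tag{12}$$

### 4.2 The spectral coefficients

Write $h(x)=\sum_{\theta\in\Sigma}c_\theta e^{\theta x}y(\theta)$, and let $\chi$ be the monic characteristic polynomial of $M$. By orthogonality, $\ell(B)=\bar v\,c_0$.

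The condition at $x=0$ says that $\sum c_\theta\theta^j=0$ for $j<m$. Equivalently, $c_\theta=\Pi(\theta)/\chi'(\theta)$ for a polynomial $\Pi$ of degree less than $n$. With $W_\theta=y_N(\theta)e^{\theta B}/\chi'(\theta)$, the condition at $x=B$ becomes

$$\sum_\theta W_\theta\,\Pi(\theta)\,\theta^j=\delta_{j0},\qquad 0\le j<n.$$

This is a Hankel system for the coefficients of $\Pi$. It is non-singular because (3)–(4) has a unique solution. Cramer's rule and the Cauchy–Binet formula give

$$c_0=W_0\Pi(0)=\frac{\sum_{S\ni0}\Delta(S)^2\prod_{\theta\in S}W_\theta}{\sum_{S}\Delta(S)^2\prod_{\theta\in S}W_\theta}.$$

Here $S$ runs over the $n$-point subsets of $\Sigma$, and $\Delta(S)$ is the Vandermonde determinant. The factor $\Delta(S)^2$ cancels against part of $\prod_{\theta\in S}\chi'(\theta)$, up to a sign independent of $S$. This gives formula (14) below.

### 4.3 Complete monotonicity

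In this subsection $\theta$ denotes a positive eigenvalue and $\vartheta$ a non-positive one. Let $\chi_-(z)=\prod_\vartheta(z-\vartheta)$. For $k<m$, Lagrange interpolation gives

$$y_k(\theta)=\sum_\vartheta\frac{\chi_-(\theta)}{(\theta-\vartheta)\chi_-'(\vartheta)}\,y_k(\vartheta).$$

Let $g_\theta$ and $g_\vartheta$ be the positive multiples of $y(\theta)$ and $y(\vartheta)/\chi_-'(\vartheta)$ with $\langle g_\theta,g_\theta\rangle=1$ and $\langle g_\vartheta,g_\vartheta\rangle=-1$. In particular $g_0=|\bar v|^{-1/2}\mathbf 1$. There is then a matrix $R$ with positive entries such that the $n$ vectors $g_\theta-\sum_\vartheta R_{\theta\vartheta}g_\vartheta$ vanish for $k<m$.

These vectors are a basis of the vectors supported on $k\ge m$, where the form is positive definite. Their Gram matrix is $I-RR^T$, so $\|R\|<1$. The vector $g_\vartheta-\sum_\theta R_{\theta\vartheta}g_\theta$ is orthogonal to all of them, so it vanishes for $k\ge m$.

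Put $K_{\theta\vartheta}=R_{\theta\vartheta}e^{-(\theta-\vartheta)B/2}$, and let $E$ be the column $\vartheta=0$ of $K$. Set $Q=(I-KK^T)^{-1}E$ and $P=K^TQ$. The two half-range relations show that

$$h(x)=|\bar v|^{1/2}\Big[\sum_\theta Q_\theta e^{\theta(x-B/2)}g_\theta-\sum_\vartheta P_\vartheta e^{\vartheta(x-B/2)}g_\vartheta\Big]$$

satisfies (4). Therefore

$$\ell(B)=|\bar v|P_0=|\bar v|\sum_{j\ge0}E^T(KK^T)^jE. \tag{13}$$

Each term is a positive combination of decaying exponentials in $B$. We have obtained the following.

**Result 2.** *Under (1), $\ell$ is completely monotone on $[0,\infty)$, and*

$$\ell(B)=\bar v\,\frac{\sum_{S\ni0}\tau_S}{\sum_S\tau_S},\qquad \tau_S=\prod_{\theta\in S}\frac{y_N(\theta)\,e^{\theta B}}{\prod_{\theta'\in\Sigma\setminus S}(\theta-\theta')}, \tag{14}$$

*where $S$ runs over the $n$-point subsets of $\Sigma$. For the $N$-source model, $\Sigma$ and $y_N$ are given by (11) and (12).*

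## 5 The corner layer

From now on we consider the $N$-source model. As in [6], let $\phi=\gamma+\lambda(1-\gamma)$, $\rho=\gamma-\lambda(1-\gamma)$ and $\alpha=c-\lfloor c\rfloor$. We also set

$$r=\frac\rho\phi\in(0,1),\quad p=\frac{1-r}2,\quad u=\frac{1-r}{1+r},\quad \beta=\sqrt{1-r^2},\quad C=\operatorname{artanh}r-r>0. \tag{15}$$

We measure both time and fluid in units of $1/(N\phi)$, so that the buffer size becomes $b=N\phi B$. In these units, $v=k-c$ jumps up and down at the respective rates

$$p\Big(1-\frac{v}{N(1-\gamma)}\Big),\qquad (1-p)\Big(1+\frac v{N\gamma}\Big). \tag{16}$$

The corner layer problem is obtained by freezing these rates. Let $V(t)$ be the walk on $\mathbb Z-\alpha$ with rates $p$ and $1-p$. Let $H(x,v)$ be the probability that $x+\int_0^tV$ first leaves $[0,b]$ through $b$, given $V(0)=v$. The analog of (5) is

$$\Lambda(b)=\sum_{v>0}v\,u^vH(0,v),\qquad \Lambda(0)=\frac{u^{1-\alpha}(1-\alpha+\alpha u)}{(1-u)^2}. \tag{17}$$

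Up to time $t$, the law of $V$ has density $u^{(V(t)-v)/2}e^{-(1-\beta)t}$ with respect to the symmetric walk with rates $\beta/2$. Suppose that $f$ is bounded, is $C^1$ in $x$, and satisfies

$$\begin{gathered}vf_x(x,v)+\tfrac\beta2\big[f(x,v+1)+f(x,v-1)\big]-f(x,v)=0,\\ f(0,v)=0\ \ (v<0),\qquad f(b,v)=u^{v/2}\ \ (v>0).\end{gathered} \tag{18}$$

Then $e^{-(1-\beta)t}f$ is a bounded martingale along the symmetric walk until the exit time. Since $\beta<1$, optional stopping gives $H=u^{-v/2}f$. We shall construct such an $f$.

### 5.1 The separable solutions

For $i,j\ge0$ let $\eta_i=i+1-\alpha$ and $\xi_j=j+\alpha$, and define

$$g_i(v)=\eta_i^{-1/2}J_{\eta_i-v}(\beta\eta_i),\qquad \tilde g_j(v)=\xi_j^{-1/2}J_{\xi_j+v}(\beta\xi_j). \tag{19}$$

The orders of these Bessel functions are integers. By the Bessel recurrence, $e^{x/\eta_i}g_i$ and $e^{-x/\xi_j}\tilde g_j$ solve the equation in (18). Only the first family is needed for an infinite buffer [6].

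Summation by parts shows that distinct modes are orthogonal for the weight $v$. Using also $\sum_lJ_l(z)^2=1$, $\sum_llJ_l(z)^2=0$ and $\sum_ll^2J_l(z)^2=z^2/2$, we get

$$\sum_vv\,g_ig_{i'}=\delta_{ii'},\qquad \sum_vv\,g_i\tilde g_j=0,\qquad \sum_v|v|\,g_i^2\le2,\qquad \sum_v|v|\,\tilde g_j^2\le2. \tag{20}$$

We shall need the weights

$$A_i=\frac{\eta_i^{\,i+1/2}}{i!}e^{-(1+C)\eta_i},\qquad \tilde A_j=\frac{\xi_j^{\,j+1/2}}{j!}e^{-(1+C)\xi_j}. \tag{21}$$

The function $\eta^{i+1/2}e^{-\eta}/i!$ is largest at $\eta=i+\frac12$. From $i$ to $i+1$, the logarithm of its maximum changes by $\int_{i+1/2}^{i+3/2}\ln x\,dx-\ln(i+1)\le0$. Hence

$$A_i\le(2e)^{-1/2}e^{-C\eta_i},\qquad \tilde A_j\le(2e)^{-1/2}e^{-C\xi_j}. \tag{22}$$

### 5.2 A half-range identity

The following identity replaces Lagrange interpolation. For $\zeta>0$ and an integer $l\ge0$, we claim that

$$\Gamma(\zeta+\alpha)\,\zeta^{-\zeta-\alpha}e^{(1+C)\zeta}J_{\zeta+\alpha+l}(\beta\zeta)=\sum_{j\ge0}\frac{\tilde A_j\,\tilde g_j(-\alpha-l)}{\zeta+\xi_j}. \tag{23}$$

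To prove it, put $z=\beta^2/4=p(1-p)$, $\nu=\alpha+l+1$ and $\Omega(z)=2p+\ln(1-p)$. The function $\Omega$ is analytic near $z=0$, and

$$e^\Omega=\tfrac\beta2e^{1+C},\qquad \Omega'=\frac1{1-p},\qquad z\Omega'^2-\Omega'+1=0.$$

By the power series of $J$, the left side of (23) equals $(\beta/2)^{\alpha+l}\Phi$, where

$$\Phi=\frac{\zeta^l\,T}{(\zeta+\alpha)_{l+1}},\qquad T=e^{\zeta\Omega(z)}\sum_{k\ge0}\frac{(-z\zeta^2)^k}{k!\,(\zeta+\nu)_k},$$

and $(\cdot)_k$ is the rising factorial. Each Taylor coefficient of $\Phi$ in $z$ is thus a rational function of $\zeta$, whose poles are simple and lie among the points $-\xi_j$.

The sum in $T$ satisfies $zy''+(\zeta+\nu)y'+\zeta^2y=0$. When we pass to $T$, the terms in $\zeta^2$ cancel, leaving

$$zT''+(\zeta+\nu)T'=\zeta\big[2z\Omega'T'+(z\Omega''+\nu\Omega')T\big].$$

Write $T=\sum T_kz^k$, with $T_0=1$. Then $(k+1)(k+\zeta+\nu)T_{k+1}$ is $\zeta$ times a combination of $T_0,\dots,T_k$ with coefficients independent of $\zeta$. By induction, every $T_k$ is bounded as $\zeta\to\infty$. So every Taylor coefficient of $\Phi$ vanishes at $\zeta=\infty$, and it equals the sum of its principal parts.

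From the residues of the gamma function and $J_{-k}=(-1)^kJ_k$, we find

$$\operatorname*{Res}_{\zeta=-\xi_j}\Phi=\frac{\xi_j^{\,j}}{j!}\,e^{-\xi_j\Omega}\Big(\frac\beta2\Big)^{j-l}J_{j-l}(\beta\xi_j)=\Big(\frac\beta2\Big)^{-\alpha-l}\tilde A_j\,\tilde g_j(-\alpha-l).$$

These residues are analytic in $z$. We have $\xi_j^j/j!\le e^{\xi_j}$, and $|J_k(y)|\le e^{|\operatorname{Im}y|}$ for integer $k$. So the series of principal parts converges uniformly for small complex $z$. It has the same Taylor coefficients as $\Phi$, which proves (23) for small $p$.

Because $C>0$, the same bounds give locally uniform convergence in a complex neighborhood of the interval $0<p<\frac12$. Analytic continuation in $p$ completes the proof of (23).

Now take $\zeta=\eta_i$ in (23), and note that $\eta_i+\xi_j=i+j+1$. This gives the first relation below. The second follows from the symmetry $(\alpha,v)\to(1-\alpha,-v)$:

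$$g_i(v)=\sum_j\frac{A_i\tilde A_j}{i+j+1}\,\tilde g_j(v)\ \ (v<0),\qquad \tilde g_j(v)=\sum_i\frac{A_i\tilde A_j}{i+j+1}\,g_i(v)\ \ (v>0). \tag{24}$$

Next multiply (23) by $\zeta$ and let $\zeta\to\infty$. Debye's formula gives $J_{\zeta+y}(\beta\zeta)\sim u^{y/2}e^{-C\zeta}(2\pi r\zeta)^{-1/2}$ for fixed $y$. By Stirling's formula, the left side tends to $r^{-1/2}u^{(\alpha+l)/2}$. Dominated convergence and the same symmetry yield

$$u^{v/2}=\sqrt r\,\sum_iA_i\,g_i(v),\qquad v>0. \tag{25}$$

### 5.3 The solution

Define

$$E_i=A_ie^{-b/(2\eta_i)},\qquad \tilde E_j=\tilde A_je^{-b/(2\xi_j)},\qquad K_{ij}=\frac{E_i\tilde E_j}{i+j+1}. \tag{26}$$

The Hilbert matrix $1/(i+j+1)$ has norm $\pi$ on $\ell^2$. By (22), $\|K\|\le\pi/(2e)<1$ for all values of the parameters. Let $Q=(I-KK^T)^{-1}E$ and $P=K^TQ$, and set

$$f(x,v)=\sqrt r\,\Big[\sum_iQ_i\,e^{(x-b/2)/\eta_i}g_i(v)-\sum_jP_j\,e^{(b/2-x)/\xi_j}\tilde g_j(v)\Big]. \tag{27}$$

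Since $Q=E+KP$, we have $Q_i=O(E_i)$ and $P_j=O(\tilde E_j)$. So the series and its $x$-derivative converge uniformly, and $f$ is a bounded solution of the equation in (18).

At $x=0$ and $v<0$, the two sums cancel by (24). At $x=b$ and $v>0$, (24) and (25) give

$$f(b,v)=\sqrt r\sum_ie^{b/(2\eta_i)}(Q-KP)_i\,g_i(v)=\sqrt r\sum_iA_ig_i(v)=u^{v/2}.$$

Thus $f$ solves (18).

To compute $\Lambda(b)=\sum_{v>0}vu^{v/2}f(0,v)$, we replace $u^{v/2}$ by the series (25). The sum may then be extended to all $v$, since $f(0,v)=0$ for $v<0$. The bounds in (20) justify termwise summation, and the orthogonality relations leave $r\sum_iE_iQ_i$.

**Result 3.** *For $0<\alpha<1$, $0<r<1$ and $b\ge0$, the corner layer solution is $H=u^{-v/2}f$, with $f$ given by (27). Its loss rate is*

$$\Lambda(b)=r\,E^T(I-KK^T)^{-1}E, \tag{28}$$

*where $E$ and $K$ are defined by (21) and (26).*

If $b\to\infty$ with $b-x$ fixed, then $H$ tends to $\sqrt r\,u^{-v/2}\sum_iA_ie^{-(b-x)/\eta_i}g_i(v)$. This is the corner layer series of [6, Section 4].

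### 5.4 The error of the corner approximation

Let $N_*=N\gamma(1-\gamma)$. By (16), the rates of $Z-c$ are those of $V$ multiplied by factors $1+\delta_\pm$, with $|\delta_\pm|\le|v|/N_*$. We compare the two processes, started from the same point $(x,v)$.

We first bound the duration and the size of the path of $V$. The martingale $V(t)-v+rt$ has cumulant generating function at most $t\theta^2$ for $|\theta|\le1$. The maximal inequality with $\theta=\pm r/2$ shows that

$$\Xi=\sup_{t\ge0}\Big(|V(t)-v+rt|-\frac{rt}2\Big)\qquad\text{satisfies}\qquad \Pr[\Xi>y]\le2e^{-ry/2}.$$

Put $\Upsilon=|v|+\sqrt{rx}+\Xi$. For $t>4\Upsilon/r$ we have

$$x+\int_0^tV\le x+(|v|+\Xi)\,t-\frac{rt^2}4<0.$$

So the exit time from $[0,b]$ is at most $4\Upsilon/r$, whatever the value of $b$. Until then, $|V|\le7\Upsilon$.

Stop each process at the exit time, or when its modulus first exceeds $N_*/2$ if that is earlier. Call this time $\tau$. For $V$, the second alternative has probability at most $14\,\mathbb E\Upsilon/N_*$. The relative entropy of the stopped walk with respect to the stopped process $Z-c$ is

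$$\mathbb E\int_0^\tau\Big\{p\big[\delta_+-\ln(1+\delta_+)\big]+(1-p)\big[\delta_--\ln(1+\delta_-)\big]\Big\}dt\le\frac{196\,\mathbb E\Upsilon^3}{rN_*^2},$$

because $\delta-\ln(1+\delta)\le\delta^2$ for $|\delta|\le\frac12$. By Pinsker's inequality and (6), the two exit probabilities differ by at most

$$\frac1{N_*}\Big[\big(98\,\mathbb E\Upsilon^3/r\big)^{1/2}+14\,\mathbb E\Upsilon\Big].$$

With the tail bound for $\Xi$, this proves (29) below.

The ratios $\ell(B)/\ell(0)$ and $\Lambda(b)/\Lambda(0)$ are averages of the exit probabilities from $x=0$. The weights on $v>0$ are proportional to $v\pi_{c+v}$ and $vu^v$, respectively.

Under the second set of weights, $v$ is stochastically smaller than $2$ plus the sum of two independent geometric variables with ratio $u$. Since $1-u\ge r$, the mean of $(rv)^2$ is bounded by an absolute constant. Moreover,

$$\frac{\pi_{k+1}}{u\,\pi_k}=\Big(1-\frac{v_k}{N(1-\gamma)}\Big)\Big(1+\frac{v_k+1}{N\gamma}\Big)^{-1},\qquad m\le k\le N,$$

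where $\pi_k=0$ for $k>N$. Multiplying these factors gives

$$1-\frac{(k-c)^2}{N_*}\le\frac{\pi_k}{\pi_mu^{k-m}}\le1,\qquad k\ge m.$$

The total variation distance between the two sets of weights is therefore at most the mean of $v^2/N_*$ under the second. Averaging (29) now gives (30).

**Result 4.** *There is an absolute constant $\kappa$ with the following property. For every $N$-source model (2) and every $B\ge0$, put $b=N\phi B$ and $\varepsilon=1/[N\gamma(1-\gamma)r^2]$. Then, for $0\le x\le b$ and $0\le k\le N$,*

$$\Big|h_k\Big(\frac x{N\phi}\Big)-H(x,k-c)\Big|\le\kappa\,\varepsilon\,\big(1+r|k-c|+\sqrt{r^3x}\big)^{3/2}, \tag{29}$$

*and*

$$\Big|\frac{\ell(B)}{\ell(0)}-\frac{\Lambda(b)}{\Lambda(0)}\Big|\le\kappa\,\varepsilon. \tag{30}$$

## 6 The sinh-Gordon system

We now fix $\alpha$ and take $b$ and $C\in(0,\infty)$ as independent variables. Let

$$q=\frac\Lambda r=E^T(I-KK^T)^{-1}E,\qquad \tilde q=\tilde E^T(I-K^TK)^{-1}\tilde E.$$

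Thus $\tilde q$ is $q$ with $\alpha$ replaced by $1-\alpha$. On $\ell^2\oplus\ell^2$ define

$$\mathsf K=\begin{pmatrix}0&K\\K^T&0\end{pmatrix},\qquad \Theta=\operatorname{diag}(\eta_i;\xi_j),\qquad \mathsf J=\operatorname{diag}(I,-I),\qquad G=(I-\mathsf K)^{-1}.$$

Let $\mathsf E$ have the two columns $(E,0)$ and $(0,\tilde E)$. Let $\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_3=\operatorname{diag}(1,-1)$. From (26),

$$\Theta\mathsf K+\mathsf K\Theta=\mathsf E\sigma_1\mathsf E^T,\qquad \partial_C\mathsf E=-\Theta\mathsf E,\qquad \partial_b\mathsf E=-\tfrac12\Theta^{-1}\mathsf E.$$

Also $\mathsf J\mathsf K=-\mathsf K\mathsf J$ and $\mathsf J\mathsf E=\mathsf E\sigma_3$. It follows that

$$\begin{gathered}\partial_CG=-G\mathsf E\sigma_1\mathsf E^TG,\qquad \partial_bG=-\tfrac12G\Theta^{-1}\mathsf E\sigma_1\mathsf E^T\Theta^{-1}G,\\ [\mathsf J\Theta,G]=G\mathsf E\sigma_3\sigma_1\mathsf E^TG.\end{gathered} \tag{31}$$

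All the vectors to which we apply $\Theta$ decay exponentially, so its unboundedness causes no difficulty.

Introduce the $2\times2$ matrices $S_{i,j}=\mathsf E^T\Theta^iG\Theta^j\mathsf E$ and $Y=\sigma_1+S_{0,-1}$. The diagonal entries of $S_{0,0}$ are $q$ and $\tilde q$, and the entries of $Y$ are positive. The second relation in (31) gives $\partial_bS_{0,0}=-\frac12(Y\sigma_1Y^T-\sigma_1)$, whence

$$q_b=-Y_{11}Y_{12},\qquad \tilde q_b=-Y_{21}Y_{22}. \tag{32}$$

The first and third relations give

$$\partial_CY=-S_{1,-1}-S_{0,0}\sigma_1Y,\qquad \sigma_3S_{1,-1}=S_{0,0}\sigma_3\sigma_1Y.$$

Eliminating $S_{1,-1}$, we obtain

$$\partial_CY=-2\begin{pmatrix}0&q\\\tilde q&0\end{pmatrix}Y. \tag{33}$$

So $\det Y$ does not depend on $C$, and letting $C\to\infty$ shows that it equals $-1$. From (32) and (33), $q_{bC}=2q\,(Y_{11}Y_{22}+Y_{12}Y_{21})$. The last factor is positive, and its square is $(\det Y)^2+4q_b\tilde q_b$. This proves the following.

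**Result 5.** *Let $0<\alpha<1$, and let $q$ and $\tilde q$ be the values of $\Lambda/r$ for the fractional parts $\alpha$ and $1-\alpha$. For $b\ge0$ and $C>0$,*

$$q_{bC}=2q\sqrt{1+4q_b\tilde q_b},\qquad \tilde q_{bC}=2\tilde q\sqrt{1+4q_b\tilde q_b}. \tag{34}$$

*When $\alpha=\frac12$, the function $\Psi$ defined by $\sinh2\Psi=-2q_b$ satisfies $\Psi_C=-2q$ and the sinh-Gordon equation $\Psi_{bC}=\sinh2\Psi$.*

The system (34) is of Pohlmeyer–Lund–Regge type [11], [18]. Its data at $b=0$ are elementary, by (17).

## 7 The heavy traffic limit

For $t>0$, let $\mathcal K_t$ be the operator on $L^2(0,\infty)$ with kernel

$$\frac{\mathcal E(x)\mathcal E(y)}{x+y},\qquad \mathcal E(x)=\frac1{\sqrt{2\pi}}\exp\Big[-\frac t4\Big(x+\frac1x\Big)\Big],$$

and put $\psi(t)=\ln\det(I+\mathcal K_t)-\ln\det(I-\mathcal K_t)$. It is known [14], [21], [24] that

$$\psi''+\frac{\psi'}t=\frac12\sinh2\psi,\qquad \psi\sim\frac{K_0(t)}\pi\ \ (t\to\infty),\qquad \psi\sim-\frac13\ln t\ \ (t\to0). \tag{35}$$

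Here $K_0$ is the modified Bessel function, and $e^{-\psi}$ is a Painlevé III transcendent. The coefficient $\frac13$ is the value $\frac2\pi\arcsin\frac12$ given by the connection formula of [14].

The derivative $\partial_t\mathcal K_t$ has kernel $-\frac14\mathcal E(x)\mathcal E(y)\big[1+1/(xy)\big]$. The unitary map $f(x)\mapsto f(1/x)/x$ commutes with $\mathcal K_t$ and sends $\mathcal E(x)$ to $\mathcal E(x)/x$. Hence

$$\psi'(t)=2\operatorname{tr}\big[(I-\mathcal K_t^2)^{-1}\partial_t\mathcal K_t\big]=-\big(\mathcal E,(I-\mathcal K_t^2)^{-1}\mathcal E\big)_{L^2}. \tag{36}$$

Let $r\to0$ with $t=\sqrt{8r^3b/3}>0$ fixed, allowing $\alpha$ to vary arbitrarily. Put $\delta=4r^3/(3t)$. Since $C\ge r^3/3$ and $C\sim r^3/3$, we have

$$\frac b{2\eta_i}=\frac t{4\delta\eta_i},\qquad C\eta_i\ge\frac{t\,\delta\eta_i}4,\qquad C\eta_i\sim\frac{t\,\delta\eta_i}4.$$

Define a step function and a step kernel by

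$$E^\delta(x)=E_i,\qquad K^\delta(x,y)=K_{ij}/\delta,\qquad i=\lfloor x/\delta\rfloor,\quad j=\lfloor y/\delta\rfloor.$$

Then (28) reads

$$\Lambda(b)=\frac r\delta\,\big(E^\delta,(I-K^\delta K^{\delta T})^{-1}E^\delta\big)_{L^2}.$$

By Stirling's formula, $E^\delta\to\mathcal E$ and $K^\delta\to\mathcal K_t$ pointwise. By (22) and $i+j+1\ge\sqrt{\eta_i\xi_j}$, they are bounded, for $\delta\le1$, by multiples of $e^{-tx/4}$ and $e^{-t(x+y)/4}$ that depend only on $t$. So the convergence holds in $L^2$ and in Hilbert–Schmidt norm, respectively. As $\|K^\delta\|\le\pi/(2e)$, the inverses converge too.

Using (36) and $\Lambda(0)\sim1/(4r^2)$, we conclude that

$$\frac{\Lambda(b)}{\Lambda(0)}\to-3t\psi'(t).$$

The left side is a non-increasing function of $t$ with values in $[0,1]$, and so the limit is too. The limit is continuous, and it tends to $0$ as $t\to\infty$ by (36). Being monotone, it has a limit as $t\to0$, which must be $1$ by (35). Pointwise convergence of monotone functions to such a limit is uniform. Combining this with (30) gives our last result.

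**Result 6.** *Consider any sequence of $N$-source models (2) for which $r\to0$ and $N\gamma(1-\gamma)r^2\to\infty$. Then*

$$\sup_{B>0}\Big|\frac{\ell(B)}{\ell(0)}+3t\,\psi'(t)\Big|\to0,\qquad t=\sqrt{\frac{8N\rho^3B}{3\phi^2}}, \tag{37}$$

*where $\psi$ is the Painlevé function in (35).*

## 8 Summary and discussion

For the $N$-source model, the loss rate is described as follows.

1. **Any $N$ and $B$.** It is given exactly by (10) and (14). Enlarging the buffer changes $\ell/|\bar v|$ in the same way as moving the rates along the Volterra flow (7).

2. **$N\gamma(1-\gamma)r^2$ large.** Uniformly in $B$,
$$\frac{\ell(B)}{\ell(0)}=\frac{r(1-u)^2}{u^{1-\alpha}(1-\alpha+\alpha u)}\;E^T(I-KK^T)^{-1}E+O(\varepsilon).$$
The Neumann series has positive terms and converges at least as fast as a geometric series with ratio $(\pi/2e)^2<0.34$. The dependence of the corner loss rate on the buffer size and on the load is linked by (34).

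3. **The same range, with $r\to0$.** The fractional part of $c$ drops out, and $\ell(B)/\ell(0)$ approaches the single curve $-3t\psi'(t)$. For fixed $\lambda$ this is the range $N^{-1/2}\ll\gamma-\frac\lambda{1+\lambda}\ll1$. A buffer of order $\phi^2/(N\rho^3)$ is then what it takes to reduce the loss by a fixed factor.

The errors in items 2 and 3 are absolute errors in $\ell(B)/\ell(0)$. They do not give relative accuracy for buffers so large that this ratio is smaller than the error. Nor do they cover the scaling $\gamma-\frac\lambda{1+\lambda}=O(N^{-1/2})$ of [10]. Item 1 remains exact in both cases.
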